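# A Sharp Trade-off Between Dynamic Regret and Inner Iterations in Distributed Online Optimization over Structured Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online Frank–Wolfe with $K$ inner iterations per round has dynamic regret $O(1+H_T+T/K)$, where $H_T$ is the function variation. We determine what can replace $T/K$ when the curvature of each loss varies by a bounded factor over the constraint set, as in ridge and logistic regression. The answer is $T/(K\delta_{K^3})^2$, where $\delta_m$ measures how close an $m$-dimensional linear image of the set can be to a Euclidean ball. A projection-free algorithm attains this bound without knowing $H_T$, and a lower bound holds for all randomized algorithms in the same oracle model. The bounds match up to logarithms on every symmetric set with a logarithmic prox constant. On the simplex and the $\ell_1$ ball in high dimension, the optimal term is $\tilde\Theta(T/K^5)$. Regret $O(1+H_T)$ then costs $\tilde O(T^{6/5})$ communications instead of $O(T^2)$. For ridge regression with one normalized sample per agent, the term falls to $\tilde O(T/K^8)$.

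## I. Introduction

In distributed online convex optimization, $n$ agents choose decisions in a compact convex set $X\subset\mathbb R^d$ over $T$ rounds. Agent $i$ sees only its own convex loss $f_{i,t}$, but is charged the sum $F_t=\sum_i f_{i,t}$. An agent that plays $x_1,\dots,x_T$ has dynamic regret
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(F_t(x_t)-\min_X F_t\Big).$$
This can be small only if the losses change slowly [2]. Their local and global function variations are
$$H_T=\sum_{t<T}\max_i\max_X|f_{i,t+1}-f_{i,t}|,\qquad V_T=\sum_{t<T}\max_X|F_{t+1}-F_t|\le nH_T .$$

Zhang, Shi, Zhang and Yuan [1] showed that $K$ Frank–Wolfe iterations per round give regret $O(1+H_T+T/K)$. Every iteration involves communication, so their guarantee of $O(1+H_T)$ costs order $T^2$ communications when $H_T$ is small or unknown. They identify communication as the weak point of their method. This paper asks how fast the last term can decay with $K$.

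The answer depends on the shape of $X$. Let $Y=X-X$, let $\mathbb B^m$ be the Euclidean unit ball, and define
$$\delta_m=\inf\{r:\ \mathbb B^m\subseteq ZY\subseteq r\,\mathbb B^m\ \text{ for some linear } Z:\mathbb R^d\to\mathbb R^m\}.\tag{1}$$
This sequence is nondecreasing. By John's theorem $\delta_m\le\sqrt m$ for $m\le d$, and $\delta_m=\infty$ for $m>d$.

**Table I.** The term added to $O(1+H_T)$, with logarithms omitted.

| Method | Losses | Constraint set | Term | Lower bound |
|---|---|---|---|---|
| Multiple Frank–Wolfe [1] | smooth | any | $T/K$ | – |
| Accelerated inner loop [7], [8]† | smooth | Euclidean or small prox constant | $T/K^2$ | – |
| Fresh sketch in each round [10]† | stable curvature | polytope with few vertices | $T/K^3$ | – |
| **Theorems 1 and 2** | stable curvature | symmetric, small prox constant | $T/(K\delta_{K^3})^2$ | matching |
| **Corollary 1** | stable curvature | simplex, $\ell_1$ ball | $T/K^5$ | matching |
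| **Theorem 3** | ridge, one normalized sample per agent | polytope with few vertices | $T/K^8$ | open |

† These rows show what the cited offline techniques give when used as an inner loop.

### A. Related Work

Dynamic regret bounds for centralized online Frank–Wolfe appear in [3], [4]. The best of them for smooth convex losses is $O(\sqrt{T(1+V_T)})$, with one iteration per round. Recent lower bounds for projection-free learning [5], [6] limit the number of linear oracle calls. Our lower bound allows unlimited access to $X$ and limits access to the losses.

Our algorithm combines several known ideas: acceleration [7] with Frank–Wolfe subproblems [8], distributed preconditioning [9], Hessian sketching [10], curvature inequalities with an additive tolerance [11], and reuse of old Hessians [12].

Wishart matrices are standard hard instances for matrix–vector algorithms [13]; see [14] for recent developments. The kernel overlap argument in Lemma 6 is a two-sided form of one used in [15], [16]. The smoothing in Lemma 5 follows the idea of Lasry and Lions [17].

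### B. Motivations and Challenges

In [1], the structure of $X$ makes each iteration cheap. We show that it also reduces the number of iterations needed.

A sketch of the Hessian with about $m$ rows describes the curvature on $X$ up to a constant factor and an additive error $1/\delta_m^2$. Acceleration divides this error by $K^2$. It also divides the error due to the age of the sketch by $K^2$. The network can therefore spend $K^2$ rounds building one sketch, which then has $K^3$ rows.

The main difficulty is to show that nothing does better. There are two obstacles.

- Replacing one hard quadratic by another causes a large function variation on a set such as the $\ell_1$ ball, because the vertices are far from the region that matters.
- An algorithm can reuse what it has learned, so the hardness of a single optimization problem does not suffice.

### C. Contributions

(i) We give a projection-free algorithm whose regret is governed by (1) on every constraint set (Theorem 1).

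(ii) We prove a corresponding lower bound on every symmetric set (Theorem 2). The key construction hides an arbitrary positive semidefinite matrix in a loss whose values on $X$ barely depend on that matrix.

(iii) We evaluate the trade-off on the simplex, the $\ell_1$ ball and the nuclear norm ball. We also obtain a faster rate for the type of ridge regression problem simulated in [1] (Theorem 3).

### D. Organization and Notations

Section II gives the model and the algorithm. Section III contains the theorems, and the appendices prove the lemmas.

We work in the affine hull of $X$, so that $X$ has interior. The Euclidean and operator norms are $\|\cdot\|$, the gauge of a symmetric body $\mathcal K$ is $\|\cdot\|_{\mathcal K}$, and $\|g\|_*=\max_{u\in Y}\langle g,u\rangle$. We write $\|u\|_B^2=u^\top Bu$. The orthogonal projector onto $U$ is $\Pi_U$. The Gaussian width is $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, with $g$ standard Gaussian.

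Positive constants $c,C$ may change between occurrences and depend only on the parameter $\kappa$ below. A tilde hides powers of logarithms of $K$, $T$, $d$, the inverse precision and the number of vertices.

## II. Problem Formulation

### A. The Optimization Problem and Some Assumptions

**Assumption 1.** In each round the communication graph is strongly connected. Its weight matrix is doubly stochastic with positive diagonal, and its positive entries are at least $\zeta$.

**Assumption 2.** The agents know a continuously differentiable function $\omega:X\to[0,\Omega]$, with $\Omega\ge1$, that is $1$-strongly convex for $\|\cdot\|_Y$. We call $\Omega$ the prox constant.

**Assumption 3 (stable curvature).** Agent $i$ holds a matrix $R_{i,t}$ such that, for all $x,x'\in X$,
$$\tfrac12\|R_{i,t}(x'-x)\|^2\le f_{i,t}(x')-f_{i,t}(x)-\langle\nabla f_{i,t}(x),x'-x\rangle\le\tfrac\kappa2\|R_{i,t}(x'-x)\|^2 .\tag{2}$$
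The matrix $R_t$ obtained by stacking $R_{1,t},\dots,R_{n,t}$ satisfies $\|R_tu\|^2\le L$ for $u\in Y$.

**Remark 1.** Every convex quadratic satisfies (2) with $\kappa=1$. Logistic regression with margins bounded by $M$ satisfies it with $\kappa=e^M$, where $R_{i,t}$ is a multiple of the local data matrix. Squared $\ell_p$ norms with $p$ near $1$, their quotients and their Schatten analogues give $\Omega=O(\log N)$ on polytopes with $N$ vertices and $\Omega=O(\log d)$ on nuclear norm balls.

The loss sequence is fixed in advance, $T\ge3$, and $\Delta_1=\max_XF_1-\min_XF_1$. Fix a precision $0<\eta\le1/(KT)$ and put $\ell=\log(1/\eta)$.

After playing $x_t$, the network performs $K$ inner iterations. Each is one of the following *requests* about some round $s\le t$:

- **(a)** $F_s(x)$ and $\nabla F_s(x)$ at a chosen $x\in X$, with errors at most $\eta L$ in $|\cdot|$ and $\|\cdot\|_*$;
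- **(b)** $R_s^\top w=\sum_iR_{i,s}^\top w_i$ for a chosen $w$, with error at most $\eta\sqrt L$ in $\|\cdot\|_*$;
- **(c)** $R_su$ for a chosen $u$.

The errors are arbitrary within these tolerances. An algorithm learns about the losses only through requests, and its other computation is unrestricted. In regression, request (b) is a weighted sum of feature vectors. Our algorithm does not use (c), which is included to strengthen the lower bound.

Requests (a) and (b) are sums of local vectors. Under Assumption 1, gossip computes such a sum in $O(n^2/\zeta)$ steps, times a logarithm of $n$, $d$ and the relative accuracy [18]. Another $n-1$ steps of coordinatewise maximization give all agents the same approximation. On a fixed network, the number of communications is therefore $KT$ up to logarithms, and each message has at most $d+1$ entries.

### B. The Algorithm

Set
$$\mathcal M=\{2^{-j}L:\ 0\le j\le\lceil\log_2(1/\eta)\rceil\},\qquad \nu=\Big\lfloor\frac{K}{2|\mathcal M|+2}\Big\rfloor-1,$$
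$$T_0=\lceil\nu^2/\Omega\rceil,\qquad P=T_0\lfloor K/2\rfloor,\qquad a=72\kappa,\qquad\lambda=2a\kappa .$$

**Inner loop.** The input is a loss $F$, a point $x^0\in X$, a matrix $B\succeq0$ and a number $\mu>0$. Define
$$\phi_j(v)=\lambda\Big(\tfrac12\|v-x^0\|_B^2+\mu\,\omega(v)\Big)+\sum_{i=1}^j i\langle g^i,v\rangle .$$
For $j\ge0$, let $v^j\in X$ satisfy $\max_{v\in X}\langle\nabla\phi_j(v^j),v^j-v\rangle\le\eta L$. Each agent finds the same such point by local Frank–Wolfe steps with line search. This needs no projection and no communication.

For $j=1,\dots,\nu$, with $\gamma_j=2/(j+1)$, let
$$y^j=(1-\gamma_j)x^{j-1}+\gamma_jv^{j-1},\qquad g^j\approx\nabla F(y^j),\qquad x^j=(1-\gamma_j)x^{j-1}+\gamma_jv^j,$$
where $g^j$ comes from request (a). The output is $x^\nu$.

**Algorithm 1.** Start with a common $x_1\in X$ and $B=0$. Divide time into epochs of $T_0$ rounds. In round $t$:

1. Play $x_t$.
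2. Let $s$ be the first round of the current epoch. Request $R_s^\top w$ for $\lfloor K/2\rfloor$ independent standard Gaussian vectors $w$.
3. If the epoch ends in this round, set $B=\frac1P\sum zz^\top$, summing over its $P$ replies $z$.
4. Run the inner loop on $F_t$ from $x_t$ with the pair $(0,L)$ and with each pair $(B,\mu)$, $\mu\in\mathcal M$.
5. Request the value of $F_t$ at each output, and let $x_{t+1}$ be the output with the smallest reply.

This uses at most $K$ requests per round, and all agents hold the same decision. No parameter depends on $H_T$ or on $\delta_m$.

## III. The Convergence Analysis

### A. Preliminaries

We use three results from high-dimensional geometry. In the first two, $\mathcal T$ is a symmetric compact convex set contained in the Euclidean ball of radius $r$.

**(F1) Matrix deviation [19].** Let $S$ have $P$ rows and independent $N(0,1/P)$ entries. With probability at least $1-2e^{-u^2}$,
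$$\sup_{x\in\mathcal T}\big|\|Sx\|-\|x\|\big|\le C\,(w(\mathcal T)+ur)/\sqrt P .$$

**(F2) Dvoretzky–Milman theorem [20, Ch. 11].** If $w(\mathcal T)\ge Cr\sqrt m$, then $\mathbb B^m\subseteq Z\mathcal T\subseteq3\mathbb B^m$ for some linear map $Z$.

**(F3) The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [21, Ch. 3].** Every symmetric convex body in $\mathbb R^p$, $p\ge2$, has an invertible linear image $\mathcal K$ with $\mathbb E\|g\|_{\mathcal K}\le\sqrt p$ and $w(\mathcal K)\le C\sqrt p\log p$.

We also use two standard facts about a $p\times p'$ standard Gaussian matrix $G_0$. Its norm exceeds $\sqrt p+\sqrt{p'}+u$ with probability at most $e^{-u^2/2}$. If $p'\ge p+2$, then $\mathbb E\operatorname{tr}(G_0G_0^\top)^{-1}=p/(p'-p-1)$.

### B. Main Convergence Results

Say that $(B,\mu)$ *fits* $F_t$ if, for all $u$,
$$\|R_tu\|^2\le a\big(\|u\|_B^2+\mu\|u\|_Y^2\big),\qquad \|u\|_B^2\le a\big(\|R_tu\|^2+\mu\|u\|_Y^2\big).\tag{3}$$
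The pair $(0,L)$ always fits.

**Lemma 1 (sketch error).** Let $\rho=L\max\{16/\delta_m^2,\eta\}$. Suppose that $\rho\le L$ and $P\ge C(m+\ell)$. With probability at least $1-\eta$, the matrix $B$ built from $P$ Gaussian requests about round $s$ satisfies
$$\big|\|u\|_B-\|R_su\|\big|\le\tfrac12\|R_su\|+2\sqrt\rho\,\|u\|_Y\quad\text{for all }u.\tag{4}$$

**Lemma 2 (age of the sketch).** If (4) holds, then $(B,\mu)$ fits $F_t$ for every $\mu\ge\rho+\max_X|F_t-F_s|$.

**Lemma 3 (inner loop).** If $(B,\mu)$ fits $F$ and $\nu\ge C$, then
$$F(x^\nu)-\min_XF\le\tfrac12\big(F(x^0)-\min_XF\big)+C\Omega\mu/\nu^2+2\eta L .$$

*Proofs:* See Appendix A.

**Theorem 1 (upper bound).** Suppose Assumptions 1–3 hold and $K\ge C\ell\sqrt\Omega$. With $m=\lceil cK^3/(\Omega\ell^2)\rceil$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le C(\Delta_1+L+V_T)+\frac{C\,\Omega\,\ell^2\,LT}{K^2\,\delta_m^2}.$$

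*Proof.* Let $e_t=F_t(x_t)-\min_XF_t$, and let $\mu_t$ be the smallest $\mu$ among the pairs tried in round $t$ that fit $F_t$. Step 5 loses at most $2\eta L$, so Lemma 3 gives
$$e_{t+1}\le\tfrac12e_t+C\Omega\mu_t/\nu^2+4\eta L+2\max_X|F_{t+1}-F_t| .$$
Summing and using $\eta T\le1$,
$$\mathrm{Regret}(T)\le2\Delta_1+8L+4V_T+\frac{C\Omega}{\nu^2}\sum_t\mu_t .\tag{5}$$

The assumption on $K$ gives $\nu\ge cK/\ell$, $\nu^2\ge\Omega$ and $P\ge C(m+\ell)$. We always have $\mu_t\le L$.

For $t\ge T_0$, the current sketch concerns a round $s>t-2T_0$. Put $\beta_t=\max_X|F_t-F_s|$, so that $\sum_t\beta_t\le2T_0V_T$. If $\rho+\beta_t>L$, then $\mu_t\le\rho+\beta_t$. Otherwise Lemmas 1 and 2 give $\mu_t\le2(\rho+\beta_t)$ with probability at least $1-\eta$. Hence
$$\mathbb E\sum_t\mu_t\le T_0L+\eta LT+2\rho T+4T_0V_T .$$
Substitute this into (5) and use $T_0\le2\nu^2/\Omega$. $\square$

The lower bound also needs three lemmas. The first finds coordinates in which a known part $y$ controls a nearly Euclidean part $z$.

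**Lemma 4 (coordinates).** Let $X=-X$ and $C\le D\le d/4$, and let $\Lambda\ge C\log D$. There is a linear map $x\mapsto p=(y,z)\in\mathbb R^D\times\mathbb R^D$ under which the image $\mathcal K$ of $X$ has the following properties, where $\theta$ is a uniform unit vector in $\mathbb R^D$:

1. $\|z\|\le\frac12\|y\|+\Lambda$ on $2\mathcal K$;
2. $\|y\|\le\Lambda\delta_{4D}$ on $2\mathcal K$;
3. $(0,\theta)\in\mathcal K$ with probability at least $0.99$;
4. $\mathbb E\max_{p\in\mathcal K}\langle\theta,z\rangle\le\Lambda$.

*Proof:* See Appendix B.

**Lemma 5 (hiding a matrix).** For each matrix $G$ with $D$ columns and $\|G\|\le1$, there is an even, differentiable, convex function $\Phi_G$ on $\mathbb R^D\times\mathbb R^D$ such that:

1. $0\le\Phi_G(p)-3\|y\|^2\le2\Lambda^2$ on $\mathcal K$;
2. $\Phi_G$ satisfies (2) with $\kappa=2$ and $R(y,z)=(2y,Gz)$;
3. at any $p\in\mathcal K$, its value and gradient can be computed to accuracy $\eta$ from $C\log(\Lambda/\eta)$ products with $G^\top G$.

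*Proof:* See Appendix C.

Thus replacing $G$ by any other matrix changes the loss by at most $2\Lambda^2$ on $\mathcal K$, however elongated $\mathcal K$ is.

**Lemma 6 (kernel overlap).** Let $G_0$ be a $(D-q)\times D$ standard Gaussian matrix, and let $\Pi$ project onto its kernel. A deterministic procedure takes at most $Q\le D/4$ adaptive steps. In each it either chooses $u$ and receives $G_0u$ and $G_0^\top G_0u$, or chooses $w$ and receives $G_0^\top w$. If $U$ is the span of the chosen vectors $u$, then
$$\mathbb E\operatorname{tr}(\Pi\,\Pi_U)\le2Qq/D .$$

*Proof:* See Appendix D.

**Theorem 2 (lower bound).** Let $X$ be centrally symmetric and let $\tau\ge1$. There is an integer $k$ with $\tau K\le k\le C\tau K\ell^6$ for which the following holds whenever $d\ge4k^3$ and $T\ge k^3$. Put
$$\Gamma=\frac{c\,LT}{\ell^2\,k^2\,\delta_{4k^3}^2}.$$
For every randomized algorithm with $K$ requests per round, there are losses satisfying Assumption 3 with $\kappa=2$, and replies within the tolerances, such that
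$$\mathbb E\,\mathrm{Regret}(T)\ge\Gamma,\qquad V_T=nH_T\le\Gamma/\tau,\qquad\Delta_1\le L .$$
In particular, any guarantee of the form $\frac\tau2V_T+\Gamma'$ has $\Gamma'\ge\Gamma/2$.

*Proof.* Assume $X=-X$. With absolute constants $C_1,C_2,C_3$ chosen large in this order, set
$$\Lambda=C_1\ell,\quad h=\lceil C_3\tau\ell^3\rceil,\quad J=hK,\quad k=J\lceil C_2\ell^3\rceil,\quad q=k^2,\quad D=k^3 .$$
Since $D\le T\le1/\eta$, Lemma 4 applies. Let $\epsilon=10^{-4}k^{-3/2}$ and $\sigma=cL/(\Lambda\delta_{4D})^2$.

*Step 1: the losses.* After round 1, place as many epochs as fit. Each epoch has $q$ phases of $h$ rounds, so there are at least $T/(2qh)$ epochs. Outside the epochs use the base loss $3\sigma\|y\|^2$.

Independently for each epoch, draw $G_0$ as in Lemma 6 and independent vectors $g_1,\dots,g_q\sim N(0,I/D)$. Put
$$G=G_0/(3\sqrt D),\qquad W=G^\top G,\qquad b_i=(I+J^2W)^{-1}g_i .$$
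The inverse Wishart formula gives
$$\mathbb E\,g_i^\top W^+g_i=9(D-q)/(q-1)\le9k .\tag{6}$$
Let $W'\preceq W$ be formed from the first $D-D/J$ rows of $G$. The same formula gives
$$\mathbb E\|b_i\|^2\le\tfrac1D\,\mathbb E\operatorname{tr}(I+J^2W')^{-1}\le\tfrac1J+\tfrac1{DJ^2}\,\mathbb E\operatorname{tr}W'^{+}\le19/J .$$
The law of $b_i$ is rotation invariant. By Lemma 4(4), Markov's inequality and Gaussian concentration, the event
$$\mathcal G=\Big\{\|G\|\le1,\quad\max_i\|g_i\|\le2,\quad\sum_i\max_{\mathcal K}\langle b_i,z\rangle\le Cq\Lambda/\sqrt J\Big\}$$
has probability at least $0.98$. On $\mathcal G$, the loss in phase $i$ is
$$F_t=\sigma\big(\Phi_G(y,z)-\epsilon\langle b_i,z\rangle\big).$$
If $\mathcal G$ fails, the whole epoch uses the base loss.

Give every agent the loss $F_t/n$ and the matrix $x\mapsto\sqrt{\sigma/n}\,(2y,Gz)$, with $G$ replaced by $0$ for the base loss. Lemmas 4 and 5 give Assumption 3 and $\Delta_1\le L$. The variation caused by one epoch is at most
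$$\sigma\big(4\Lambda^2+2\epsilon\,Cq\Lambda/\sqrt J\big)\le C\sigma\ell^{5/2},\tag{7}$$
where $C$ does not depend on $C_3$.

*Step 2: the replies.* Fix an epoch, and condition on the earlier epochs and on the algorithm's random seed. We answer all requests using the $g_i$ and products with $G$ and $G^\top$.

On $\mathcal G$, a Chebyshev polynomial in $W$ of degree $CJ\ell$ computes $b_i$ to accuracy $\eta$. Request (a) then takes $C\ell$ products by Lemma 5(3). Since $\mathcal K$ has radius at most $C\Lambda\delta_{4D}$, the factor $\sigma$ brings the errors within the tolerance. Requests (b) and (c) take one product each. We also multiply $G$ by the $z$-part of every decision.

Run this simulation for all outcomes, extending the algorithm arbitrarily to invalid replies. On $\mathcal G$ it is the actual run. Given the $g_i$, it is a procedure as in Lemma 6, with
$$Q\le CqJ\ell\le CD/(C_2\ell^2).$$
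Its final subspace $U$ contains the $z$-part of every decision in the epoch.

Let $\alpha_i=\|\Pi_U\Pi g_i\|$. With probability at least $0.98$ we have both $\operatorname{tr}(\Pi\Pi_U)\le200Q/k$ and $\|\sum_i\Pi g_ig_i^\top\Pi\|\le9/k$. The second bound is the norm estimate for a $q\times q$ Gaussian matrix. Together they give $\sum_i\alpha_i^2\le1800\,Q/k^2$. For large $C_2$, all but $q/4$ phases then satisfy
$$\alpha_i\le1/(8\Lambda\sqrt k).\tag{8}$$

The vector $\theta_i=\Pi g_i/\|\Pi g_i\|$ is uniform on the sphere. By Lemma 4(3), (6) and concentration of $\chi^2_q$, each phase satisfies
$$(0,\theta_i)\in\mathcal K,\qquad\|\Pi g_i\|\ge1/(2\sqrt k),\qquad g_i^\top W^+g_i\le900k\tag{9}$$
with probability at least $0.97$. So more than $q/4$ phases violate (9) with probability at most $0.12$. Altogether, with probability at least $0.8$, the event $\mathcal G$ holds and at least half of the phases satisfy both (8) and (9).

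*Step 3: the regret.* Consider such a phase. Since $\Phi_G$ is even, its gradient vanishes at $0$, and Lemma 5(2) gives
$$2\|y\|^2+\tfrac12\|Gz\|^2\le\Phi_G(p)-\Phi_G(0)\le4\|y\|^2+\|Gz\|^2 .$$
Note that $\Pi b_i=\Pi g_i$ and $b_i^\top W^+b_i\le g_i^\top W^+g_i$. At the feasible point $(0,\theta_i)$, the quantity $F_t/\sigma-\Phi_G(0)$ equals $-\epsilon\|\Pi g_i\|$.

At a decision $(y,z)$ we have $z\in U$, so the same quantity is at least
$$2\|y\|^2-\epsilon\alpha_i\|z\|+\tfrac12\|Gz\|^2-\epsilon\langle(I-\Pi)b_i,z\rangle\ \ge\ -\epsilon\alpha_i\Lambda-\frac{\epsilon^2\alpha_i^2}{32}-\frac{\epsilon^2}2g_i^\top W^+g_i .$$
Here we used Lemma 4(1) and completed two squares. By (8) and (9), every round of the phase has regret at least $\sigma\epsilon/(4\sqrt k)=c\sigma/k^2$.

Regret is nonnegative in every round, so each epoch contributes at least $c\sigma qh/k^2=c\sigma h$ in expectation. The total is at least $c\sigma T/k^2$, which gives $\Gamma$. By (7), the total variation is at most $\Gamma/\tau$ for every outcome once $C_3$ is large. Some outcome has at least the average regret. $\square$

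The theorem also applies to any set that maps affinely onto a symmetric set $X'$, with $d$ and $\delta_m$ taken from $X'$. It suffices to compose the losses with that map.

### C. Discussions

For constant $\tau$ and polylogarithmic $\Omega$, Theorems 1 and 2 give the same expression $LT/(K\delta_{K^3})^2$, up to logarithmic factors in $K$ and in the bound. We now evaluate it.

**Corollary 1.** Let $\kappa\ge2$ be fixed, and let $K$, $d$ and $T$ satisfy the conditions of the two theorems. The smallest term that can be added to $O(\Delta_1+L+V_T)$, for large $T$, is

1. $\tilde\Theta(LT/K^5)$ on the simplex and on the $\ell_1$ ball;
2. $\tilde\Theta\big(LT\min\{K^{-2},\,pK^{-5}\}\big)$ on the nuclear norm ball of $p\times p$ matrices;
3. $\tilde\Theta(LT/K^2)$ on the Euclidean ball.

The upper bound in 1 holds on every polytope, with a polylogarithmic dependence on the number of vertices. The lower bound in 1 holds on every symmetric set.

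*Proof.* If $X$ has $N$ vertices, then $Y$ has at most $N^2$. If $\mathbb B^m\subseteq ZY\subseteq r\mathbb B^m$, then $c\sqrt m\le w(ZY)\le Cr\sqrt{\log N}$. Therefore
$$\delta_m^2\ge c\,m/\log N .\tag{10}$$
Conversely, $\delta_m^2\le m$ for every set when $m\le d$. The simplex with $2p$ vertices maps onto the $\ell_1$ ball of $\mathbb R^p$. This proves 1 and the last two statements.

Nets of the unit sphere show that the nuclear norm ball is within a factor $2$ of a polytope with $e^{Cp}$ vertices. Hence $\delta_m^2\ge c\max\{1,m/p\}$. Keeping the first $\lceil m/p\rceil$ columns and comparing with the Frobenius norm gives $\delta_m^2\le\lceil m/p\rceil$. For the Euclidean ball, $\delta_m=1$ when $m\le d$. $\square$

The theorems also give the minimax regret for a fixed $K$, including $K=1$.

**Corollary 2.** Let $X$ be the simplex or the $\ell_1$ ball, with $T$ large and $T\le d\le T^{O(1)}$. Let $\kappa\ge2$ be fixed, $\eta=1/(KT)$ and $L\le V\le LT/K^5$. Over sequences with $V_T\le V$ and $\Delta_1\le L$, the minimax expected regret is
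$$\tilde\Theta\big((LT)^{1/6}(V/K)^{5/6}\big).$$

*Proof.* Take an integer $\tau$ equal to $(LT/(K^5V))^{1/6}$ times a sufficiently large power of $\log T$.

For the upper bound, treat each block of $\tau$ rounds as one round with $\tau K$ requests, using the first loss of the block. Theorem 1 and (10) give regret $C\tau V+\tilde O(LT/(\tau K)^5)$.

For the lower bound, apply Theorem 2. Its conditions hold because $k^3=\tilde O(T^{3/5})$, and the choice of $\tau$ gives $\Gamma/\tau\le V$. $\square$

In the simulations of [1], each agent holds one sample. The *local* variation $H_T$ then controls the curvature more tightly than $V_T$ does.

**Theorem 3.** Let $X$ be a polytope with $N$ vertices, and let
$$f_{i,t}(x)=\tfrac12(a_{i,t}^\top x-b_{i,t})^2+\lambda_1\|x\|^2,\qquad\lambda_1\ge0 .$$
Suppose Assumptions 1 and 3 hold, and $L/(\chi n)\le\|a_{i,t}\|_*^2\le\chi L/n$ for a constant $\chi$. If $K\ge C\ell^2\sqrt{\log N}$, then a variant of Algorithm 1 satisfies
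$$\mathbb E\,\mathrm{Regret}(T)\le C(\Delta_1+L+nH_T)+\tilde O(LT/K^8)$$
without knowing $H_T$. The constants may depend on $\chi$.

*Proof.* Suppose $\max_X|f_{i,s}-f_{i,t}|\le\beta/n$ for all $i$. For $u=x-x'$ and $v=y-y'$ in $Y$, take the alternating sum of $f_{i,s}-f_{i,t}$ over the four midpoints of $\{x,x'\}\times\{y,y'\}$. This gives
$$\big|(a_{i,s}^\top u)(a_{i,s}^\top v)-(a_{i,t}^\top u)(a_{i,t}^\top v)\big|\le16\beta/n .$$
Choose $v$ with $a_{i,s}^\top v=\|a_{i,s}\|_*$, divide by this number, square, and sum over $i$. We obtain
$$\|R_su\|^2\le C\|R_tu\|^2+C(\beta^2/L)\|u\|_Y^2,$$
and likewise with $s$ and $t$ exchanged. After enlarging the constant $a$, Lemma 2 therefore holds for $\mu\ge\rho+\beta^2/L$.

Maintain one sketch for each epoch length $2^j$, $0\le j\le\lceil\log_2T\rceil$. Give each $K'\ge cK/\ell$ requests per round, and try all of them in Step 4. This leaves $\nu\ge cK/\ell^2$ steps for each inner loop, and (5) still holds.

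Let $\xi_t=n\max_i\max_X|f_{i,t}-f_{i,t-1}|$ for $t\ge2$, with $\xi_1=L$ and $\xi_t=0$ for $t\le0$. Let $\beta_{t,j}$ be the sum of the last $2^{j+1}-2$ of these numbers up to time $t$. It bounds the drift since the round to which sketch $j$ refers. Put
$$\vartheta=\frac{\Omega L\ell\log N}{K'\nu^2}=\tilde O(L/K^3).$$

If $\vartheta\ge L$, then $\mu_t\le\vartheta^2/L$. Otherwise let $j$ be the least index with $\beta_{t,j}>\vartheta$. It exists because $\xi_1=L$, and $j\ge1$ because $\beta_{t,0}=0$. Sketch $j-1$ is available and has drift at most $\vartheta$. By Lemma 1 and (10),
$$\mathbb E\mu_t\le C\Big(\frac{\vartheta^2}L+\eta L+\frac{L\log N}{2^jK'}\Big)\le C\Big(\frac{\vartheta^2}L+\eta L+\frac{L\log N}{K'\vartheta}\sum_{j'}2^{-j'}\beta_{t,j'}\Big).$$
Moreover, $\sum_t\sum_{j'}2^{-j'}\beta_{t,j'}\le C\ell(L+nH_T)$. So (5) is at most $C(\Delta_1+L+nH_T)+C\Omega T\vartheta^2/(L\nu^2)$ in expectation. $\square$

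### D. The Trade-off Between Regret, Computation and Communication

Table II shows the results on the simplex and the $\ell_1$ ball for a fixed network.

**Table II.** Regret with $K=T^\gamma$, and the total communication that guarantees regret $O(1+H_T)$.

| Result | Regret | Communications for $O(1+H_T)$ |
|---|---|---|
| [1] | $O(H_T+T^{1-\gamma})$ | $O(T^2)$ |
| Theorems 1 and 2 | $O(1+H_T)+\tilde\Theta(T^{1-5\gamma})$ | $\tilde\Theta(T^{6/5})$ |
| Theorem 3 | $O(1+H_T)+\tilde O(T^{1-8\gamma})$ | $\tilde O(T^{9/8})$ |

Three qualifications apply.

- The savings are in gradient evaluations and communication. They are paid for by storing the sketch and by local linear oracle calls, which we have not tried to minimize.
- Assumption 3 is stronger than the smoothness assumed in [1].
- Theorem 2 is an oracle lower bound. It covers requests (a)–(c) at any fixed polynomial precision, but not arbitrary messages computed from a full description of the local losses.

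## IV. Conclusions

For losses with stable curvature, the value of additional inner iterations is governed by the Euclidean distortion $\delta_m$ of linear images of the constraint set. Among high-dimensional symmetric sets, polytopes with few vertices give the fastest decay, $T/K^5$.

The hard losses of Theorem 2 are in general not quadratic, and the optimal exponent for ridge regression on the simplex remains open. It is also open whether the factor $\Omega$ is necessary on sets where it is large, such as the cube.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** Write $R=R_s$, $r=\sqrt\rho\le\sqrt L$ and $\mathcal T=RY\cap r\mathbb B$. Then $\mathcal T\subseteq RY\subseteq(\sqrt L/r)\mathcal T$. If $w(\mathcal T)\ge Cr\sqrt m$, then (F2) gives $\delta_m\le3\sqrt L/r$. This contradicts the definition of $\rho$, so $w(\mathcal T)<Cr\sqrt m$.

Let $S$ have the rows $w^\top/\sqrt P$. By (F1), with probability at least $1-\eta$, the deviation of $S$ on $\mathcal T$ is at most $r/2$. For $u\ne0$, the vector $Ru/\max\{\|u\|_Y,\|Ru\|/r\}$ lies in $\mathcal T$. Hence
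$$\big|\|SRu\|-\|Ru\|\big|\le\tfrac12\|Ru\|+\tfrac r2\|u\|_Y .$$
The errors in the replies give $|\|u\|_B-\|SRu\||\le\eta\sqrt L\|u\|_Y\le r\|u\|_Y$. This proves (4). $\square$

**Lemma 2.** Let $\beta=\max_X|F_t-F_s|$. By homogeneity, take $u=x-x'$ with $x,x'\in X$ and $\|u\|_Y=1$. By (2),
$$\tfrac14\|R_tu\|^2\le F_t(x)+F_t(x')-2F_t\big(\tfrac{x+x'}2\big)\le\tfrac\kappa4\|R_tu\|^2 .$$
The middle expression changes by at most $4\beta$ when $t$ is replaced by $s$. So $\|R_tu\|^2\le\kappa\|R_su\|^2+16\beta$, and likewise with $s$ and $t$ exchanged.

From (4), $\|R_su\|^2\le8\|u\|_B^2+32\rho$ and $\|u\|_B^2\le\frac92\|R_su\|^2+8\rho$. Combining these gives (3) with $a=72\kappa$. $\square$

**Lemma 3.** Let $x^*$ minimize $F$ on $X$. Put $S_j=j(j+1)/2$ and $\mathcal N(u)=\|u\|_B^2+\mu\|u\|_Y^2$. Strong convexity and the choice of $v^j$ give
$$\phi_j(v)\ge\phi_j(v^j)+\tfrac\lambda2\mathcal N(v-v^j)-\eta L\qquad(v\in X).\tag{11}$$

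Let $l_j\le F$ be the linearization of $F$ at $y^j$. We have $x^j-y^j=\gamma_j(v^j-v^{j-1})$ and $S_j\gamma_j^2\le2$. So (2) and (3) give
$$S_jF(x^j)\le S_{j-1}F(x^{j-1})+j\,l_j(v^j)+\tfrac\lambda2\mathcal N(v^j-v^{j-1}).$$
Also $l_j(v^j)\le F(x^*)+\langle g^j,v^j-x^*\rangle+\eta L$. By (11) for $j-1$,
$$j\langle g^j,v^j\rangle+\tfrac\lambda2\mathcal N(v^j-v^{j-1})\le\phi_j(v^j)-\phi_{j-1}(v^{j-1})+\eta L .$$
Sum over $j$, and use $\phi_0\ge0$ and $\phi_\nu(v^\nu)\le\phi_\nu(x^*)+\eta L$. This yields
$$S_\nu\big(F(x^\nu)-F(x^*)\big)\le\phi_0(x^*)+(S_\nu+\nu+1)\eta L .$$

Optimality of $x^*$ and (2) give $\frac12\|R(x^0-x^*)\|^2\le F(x^0)-F(x^*)$. By (3),
$$\phi_0(x^*)\le\lambda\big(a(F(x^0)-F(x^*))+a\mu/2+\mu\Omega\big).$$
The lemma follows once $S_\nu\ge2\lambda a$. $\square$

## Appendix B. Proof of Lemma 4

By (1), some linear image $\mathcal K_0\subset\mathbb R^{4D}$ of $X$ lies between an ellipsoid $\mathcal E$ and $2\delta_{4D}\mathcal E$. Put $\mathcal K_0$ in the position given by (F3).

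If $s_i$ are the semiaxes of $\mathcal E$ in this position, then
$$c\Big(\sum_is_i^2\Big)^{1/2}\le w(\mathcal E)\le C\sqrt D\log D .$$
So the $2D$ shortest semiaxes are at most $C\log D$. Let $\mathcal K_1\subset\mathbb R^{2D}$ be the orthogonal projection of $\mathcal K_0$ onto their span. Projection does not increase either Gaussian average, so
$$\mathcal K_1\subseteq C\delta_{4D}\log D\cdot\mathbb B^{2D},\qquad\mathbb E\|g\|_{\mathcal K_1}\le2\sqrt D,\qquad w(\mathcal K_1)\le C\sqrt D\log D .$$

Let $S$ be a $D\times2D$ matrix with independent $N(0,1/D)$ entries. Apply (F1) to $\mathcal K_1\cap r\mathbb B^{2D}$, where $r$ is a large constant multiple of $\log D$, and rescale as in Lemma 1. With probability at least $0.9$, we have $\|S\|\le3$ and
$$\|x\|\le2\|Sx\|+r\|x\|_{\mathcal K_1}\quad\text{for all }x .$$

The kernel of $S$ is a uniformly random $D$-dimensional subspace. By Markov's inequality, with probability at least $0.8$, a uniform unit vector $\theta$ in this kernel satisfies
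$$\mathbb E_\theta\|\theta\|_{\mathcal K_1}\le C,\qquad\mathbb E_\theta\max_{x\in\mathcal K_1}\langle\theta,x\rangle\le C\log D .$$

Fix $S$ with all these properties. Put $y=4Sx$, and let $z$ be the orthogonal projection of $x$ onto $\ker S$, in orthonormal coordinates. Properties 1, 2 and 4 follow. Multiplying the map by a large absolute constant gives property 3 by Markov's inequality, and changes $\Lambda$ only by a constant factor. $\square$

## Appendix C. Proof of Lemma 5

For $p=(y,z)$ and $p'=(y',z')$, define
$$\psi(p')=\max_{(y_0,z_0)\in\mathcal K}\Big(\|z'-z_0\|^2-\tfrac12\|y'-y_0\|^2\Big),$$
$$\Psi(p,p')=\psi(p')+\|y-y'\|^2+\|G(z-z')\|^2,\qquad\Phi_G(p)=3\|y\|^2+\min_{p'\in\mathbb R^{2D}}\Psi(p,p').$$
The function $\psi(p')-\|z'\|^2+\frac12\|y'\|^2$ is a maximum of affine functions and so is convex. Hence $\psi(p')+\|y-y'\|^2$ is $1$-strongly convex in $p'$, and the minimum is attained at a unique point $\bar p=(\bar y,\bar z)$. Since $\mathcal K$ is symmetric, $\Phi_G$ is even.

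*Property 1.* Let $p\in\mathcal K$. Lemma 4(1) gives $\Psi(p,p)=\psi(p)\le2\Lambda^2$. Taking $(y_0,z_0)=p$ in the maximum gives
$$\Psi(p,p')\ge\|z-z'\|^2+\tfrac12\|y-y'\|^2\ge0 .$$
This proves property 1, and also shows that $\|p-\bar p\|\le2\Lambda$.

*Property 2.* Keeping $p'=\bar p$ fixed shows that, for every increment $(u,v)$,
$$\Phi_G(y+u,z+v)\le\Phi_G(p)+\langle g,(u,v)\rangle+4\|u\|^2+\|Gv\|^2,\tag{12}$$
where $g=(8y-2\bar y,\ 2G^\top G(z-\bar z))$.

Next, $\Psi(p,p')+\|y\|^2-\frac12\|Gz\|^2$ is the sum of a convex function of $p'$ and the quadratic form
$$\tfrac12\|2y-y'\|^2+\tfrac12\|G(z-2z')\|^2+\|z'\|^2-\|Gz'\|^2 .$$
This form is nonnegative because $\|G\|\le1$, so the sum is jointly convex. Minimizing over $p'$ shows that $\Phi_G(p)-2\|y\|^2-\frac12\|Gz\|^2$ is convex.

In particular $\Phi_G$ is convex, and (12) then implies that it is differentiable with gradient $g$. The convexity just proved is the lower inequality in (2), and (12) is the upper inequality with $\kappa=2$.

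*Property 3.* Minimize $\Psi(p,\cdot)$ by the proximal gradient method, starting from $p$ with step size $\frac12$. Take $\|G(z-z')\|^2$ as the smooth part. It is $2$-smooth, and its gradient costs one product with $G^\top G$.

The remaining part does not depend on $G$ and is $1$-strongly convex. So each step contracts the distance to $\bar p$ by a factor $2/3$. The objective error after a step is at most the squared distance before it. After $C\log(\Lambda/\eta)$ steps, we obtain both the value and $g$ to accuracy $\eta$. $\square$

## Appendix D. Proof of Lemma 6

At any stage, let $U$ be the span of the vectors $u$ chosen so far. Let $\mathcal R$ be the span of $G_0U$ and the vectors $w$ chosen so far. The transcript determines $G_0\Pi_U$ and $\Pi_{\mathcal R}G_0$.

Given the transcript, the block $G'=\Pi_{\mathcal R^\perp}G_0\Pi_{U^\perp}$ is a standard Gaussian map from $U^\perp$ to $\mathcal R^\perp$. This follows by induction. Each new product reveals at most one column or row of the current block, in a basis determined by the past, and the rest of the block is independent of it.

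Let $Z=\Pi_{U^\perp}\ker(\Pi_{\mathcal R}G_0)$. This subspace is determined by the transcript, and
$$\dim Z\ge D-\dim\mathcal R-\dim U\ge D/2 .$$
Since $G_0U\subseteq\mathcal R$, we have $\Pi_{\mathcal R^\perp}G_0=G'$. Therefore
$$Z':=\Pi_{U^\perp}\ker G_0=Z\cap\ker G' .$$
The subspace $Z'$ has dimension at most $q$, and its conditional law is invariant under orthogonal transformations of $Z$.

Suppose the next step enlarges $U$ by a unit vector $u\perp U$. Then
$$\|\Pi u\|=\max\{\langle u,\Pi_{U^\perp}x\rangle:\ x\in\ker G_0,\ \|x\|\le1\}\le\|\Pi_{Z'}u\| .$$
So $\operatorname{tr}(\Pi\Pi_U)$ increases by at most $q/\dim Z\le2q/D$ in conditional expectation. Summing over at most $Q$ steps proves the lemma. $\square$
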